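# Hidden Linear Constraints in Variable-Order Matérn Fields over Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-order Matérn field $u=\mathrm{Op}(\lambda^{-m(\cdot)})W$ on the $d$-dimensional torus has its smoothness prescribed point by point by a smooth order function $m$. Its covariance is known to be positive semi-definite. We ask whether it is definite, or whether the field can satisfy an exact linear constraint $\langle u,\psi\rangle=0$ with $\psi\neq0$. In every dimension and for every range parameter there is a sharp threshold in the oscillation of $m$. If $\max m-\min m\le2$, there is no constraint. For every $\varepsilon>0$ and every $n$, some trigonometric polynomial $m$ with $\max m-\min m<2+\varepsilon$ produces at least $n$ independent constraints. The law of such a field does not have full support, and the field does not determine its driving noise. Likewise, the equation $\mathrm{Op}(\lambda^{m(\cdot)})v=W$ is always solvable when the oscillation is at most $2$, and is unsolvable for some $m$ of oscillation less than $2+\varepsilon$.

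## 1 Introduction

Matérn fields are the usual Gaussian priors for spatial data, largely because they solve a stochastic partial differential equation (SPDE) [2]. Many data sets are smoother in some regions than in others, and this has led to models whose order depends on position [1, 3, 4]. On the torus, Escobar [1] defines such a field by applying the operator with symbol $(\kappa^2+4\pi^2|k|^2)^{-m(x)/2}$ to white noise. It is shown there that the covariance is positive semi-definite for every smooth $m$, that the Hölder exponent is $m(x)-d/2$ where this is positive, and that regularity depends only on the germ of $m$. As far as regularity is concerned, the order function can be chosen freely.

We ask whether this freedom is compatible with nondegeneracy. Can there be a test function $\psi\ne0$ with $\langle u,\psi\rangle=0$ almost surely? For constant order this is impossible, because the operator is a positive Fourier multiplier. For variable order the symbol is still positive, but the calculus inverts the operator only modulo smoothing terms [1, Lemma A.13], and so cannot decide the question. The answer matters for inference, since a constraint satisfied by the prior is satisfied by every posterior.

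Our main result is a zero–infinity law. Among smooth order functions of oscillation at most $\omega$, the supremum of the number of independent constraints is $0$ if $\omega\le2$ and infinite if $\omega>2$. This holds for every $d\ge1$ and $\kappa>0$. For example, the familiar range of Hölder exponents $[\frac12,\frac52]$ is safe, and no larger interval is. The degenerate order functions can be taken constant outside a thin slab, or they can be taken to be trigonometric polynomials. They are exceptional, in the sense that each ray $t\mapsto tm$ contains only a discrete set of them.

Operators of variable order go back at least to Unterberger and Bokobza [5]. For orders between $0$ and $2$ they obey a maximum principle and generate stable-like Markov processes, as in the work of Bass [6], Jacob and Leopold [7], and Kikuchi and Negoro [8]. The positive half of our theorem combines that classical principle with a shift of the order and an index computation. Ruzayqat, Lei, Bolin, Turkiyyah and Knio [3] recently proved well-posedness for a different, symmetric Whittle–Matérn operator, again with orders in $(0,2)$. Harang, Nilssen and Proske [9] invert one-sided fractional integrals of variable order in $(0,1)$. Ruiz-Medina, Anh and Angulo [10] study variable-order random fields under a duality hypothesis. We know of no earlier example of degeneracy for the Matérn symbol, and its construction at every oscillation bound above $2$ is the main work of this paper.

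The construction borrows two general devices: the approximation of point interactions by narrow potentials [11], and reduction to a finite matrix by Schur complements [12]. Hon and Schaback [13] found a loosely analogous singularity in unsymmetric kernel collocation.

Section 2 fixes notation and recalls the calculus. Section 3 counts constraints and explains what their number measures. Section 4 contains the main theorem, and Section 5 draws its consequences for priors and for the SPDE. The appendix analyses thin layers, on which the last step of Section 4 rests.

## 2 Preliminaries

### 2.1 Notation and the field

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, fix $\kappa>0$, and put $\lambda(\xi)=(\kappa^2+4\pi^2|\xi|^2)^{1/2}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Functions and distributions are real, except when we discuss holomorphic families. We use the quantization
$$\mathrm{Op}(p)f(x)=\sum_{k\in\mathbb Z^d}p(x,k)\hat f(k)e^{2\pi ik\cdot x},$$
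with the sum replaced by an integral on $\mathbb R$. Write $\Lambda^s=\mathrm{Op}(\lambda^s)$. For $m\in C^\infty(\mathbb T^d)$ let $\operatorname{osc}m=\max m-\min m$ and $T_m=\mathrm{Op}(\lambda^{-m(\cdot)})$. For smooth $f$ and constant $c$,
$$T_mf(x)=(\Lambda^{-s}f)(x)\big|_{s=m(x)},\qquad T_{m+c}=T_m\Lambda^{-c}.\tag{1}$$

A generalized random field (GeRF) is a continuous linear map from $C^\infty(\mathbb T^d)$ to the square-integrable random variables. Let $W$ be Gaussian white noise. The *variable-order Matérn field* of [1] is the GeRF $u=T_mW$, that is, $\langle u,\psi\rangle=\langle W,T_m^*\psi\rangle$. If $\min m>d/2$, it is a function with covariance
$$C_u(x,y)=\sum_k\lambda(k)^{-m(x)-m(y)}e^{2\pi ik\cdot(x-y)}.$$

### 2.2 Variable-order symbols

For a bounded real function $b$ on $\mathbb T^d$ or $\mathbb R$, let $S^b$ be the class of smooth symbols satisfying
$$|\partial_\xi^\alpha\partial_x^\beta p(x,\xi)|\le C_{\alpha\beta}\langle\xi\rangle^{b(x)-|\alpha|+|\beta|/4}.$$
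Each $x$-derivative of $\lambda^{-m(x)}$ costs only a logarithm. Hence $\lambda^{-m}\in S^{-\operatorname{Re}m}$, locally uniformly in complex $m\in C^\infty$.

For constant $a$, $S^a$ is Hörmander's class $S^a_{1,1/4}$, and we say its operators have *order* $a$. We use the following standard facts [14, 15]. An operator of order $a$ maps $H^r$ to $H^{r-a}$. If $p\in S^a$ and $q\in S^{a'}$, then $\mathrm{Op}(p)\mathrm{Op}(q)$ and $\mathrm{Op}(q)^*$ have the respective symbols
$$\sum_{|\alpha|<L}\frac{\partial_\xi^\alpha p\,\partial_x^\alpha q}{(2\pi i)^{|\alpha|}\alpha!}\ \bmod S^{a+a'-3L/4},\qquad \sum_{|\alpha|<L}\frac{\partial_\xi^\alpha\partial_x^\alpha\bar q}{(2\pi i)^{|\alpha|}\alpha!}\ \bmod S^{a'-3L/4}.$$
Each bound involved depends on finitely many seminorms.

**Lemma 2.1 (Opposite orders).** *Let $p\in S^{-b}$ and $q\in S^b$. Then $\mathrm{Op}(p)\mathrm{Op}(q)-\mathrm{Op}(pq)$ and $\mathrm{Op}(p)\mathrm{Op}(q)^*-\mathrm{Op}(p\bar q)$ have order $-3/4$. In particular $\mathrm{Op}(p)\mathrm{Op}(q)$ is bounded on $L^2$. The bounds depend only on $\sup|b|$ and on seminorms of $p$ and $q$.*

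*Proof.* In each term of the expansions the orders $\mp b(x)$ cancel pointwise, and every term after the first gains at least $3/4$. The remainders have order $2\sup|b|-3L/4$. Take $L$ large. ∎

We also use the analytic Fredholm theorem [16, Theorem VI.14]. If $K(s)$ is a holomorphic family of compact operators on a connected open set, and $\mathrm{Id}+K(s)$ is invertible at one point, then it is invertible off a set with no accumulation point in the domain, and its inverse is meromorphic. The families below are locally bounded by Lemma 2.1 and holomorphic on test functions, hence holomorphic.

### 2.3 Matérn kernels on the circle

Let $G_s$ be the convolution kernel of $\Lambda^{-s}$ on $\mathbb T=\mathbb T^1$. For $s>0$,
$$G_s(x)=\frac1{\Gamma(s/2)}\int_0^\infty r^{s/2-1}e^{-\kappa^2r}\sum_{l\in\mathbb Z}\frac{e^{-(x+l)^2/4r}}{\sqrt{4\pi r}}\,dr.$$
This formula gives the following properties. For the last one, substitute $r=x^2r'$.

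- **(G1)** For $s>0$, $G_s$ is positive and even, with integral $\kappa^{-s}$. It is an approximate identity as $s\downarrow0$. The map $s\mapsto G_s$ is continuous from $(1,\infty)$ to $C(\mathbb T)$.
- **(G2)** Away from $x=0$, $G_s(x)$ is jointly smooth, is entire in $s$, and vanishes at $s=0$.
- **(G3)** For $0<s<1$ there is $\omega_s>0$ such that $G_s(x)\sim\omega_s|x|^{s-1}$ and $|G_s'(x)|\sim(1-s)\omega_s|x|^{s-2}$ as $x\to0$.

## 3 The Defect of an Order Function

**Definition 3.1 (Constraints and defect).** A *constraint* is a function $\psi\in C^\infty(\mathbb T^d)$ with $\langle u,\psi\rangle=0$ almost surely. Let $\mathcal N_m$ be the space of constraints. The *defect* of $m$ is $\operatorname{def}(m)=\dim\mathcal N_m$.

Since $\operatorname{Var}\langle u,\psi\rangle=\|T_m^*\psi\|_2^2$, the constraints are the smooth solutions of $T_m^*\psi=0$. By (1), adding a constant to $m$ does not change them.

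**Proposition 3.2 (Fredholm alternative).** *Let $m\in C^\infty(\mathbb T^d)$. Every distribution annihilated by $T_m$ or $T_m^*$ is smooth, and*
$$\dim\ker T_m=\operatorname{def}(m)<\infty.$$
*Moreover $T_m(C^\infty)=C^\infty\cap\mathcal N_m^\perp$, so $T_m$ has index zero on $C^\infty$.*

*Proof.* By Lemma 2.1, each of $T_mT_{-m}$, $T_{-m}T_m$, $T_{-m}T_m^*$ and their adjoints has the form $\mathrm{Id}+R$ with $R$ of order $-3/4$. If $(\mathrm{Id}+R)f$ is smooth, iteration shows that $f$ is smooth. This proves the first assertion. Together with the compactness of $R$ on $L^2$, it also shows that $\mathrm{Id}+R$ has closed range and index zero on $C^\infty$.

It follows that $T_m$, $T_{-m}$ and $T_m^*$ have finite-dimensional kernels and closed ranges of finite codimension on $C^\infty$. Additivity of the index gives
$$\operatorname{ind}T_m=-\operatorname{ind}T_{-m}=\operatorname{ind}T_m^*.$$
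By the Hahn–Banach theorem, the ranges of $T_m$ and $T_m^*$ are the annihilators of $\ker T_m^*$ and $\ker T_m$. Hence also $\operatorname{ind}T_m=-\operatorname{ind}T_m^*$, and the index is zero. ∎

**Corollary 3.3 (What the defect measures).** *Let $m\in C^\infty(\mathbb T^d)$.*

1. *For $r<\min m-d/2$, the support of the law of $u$ in $H^r$ is $H^r\cap\mathcal N_m^\perp$.*
2. *The field $u$ determines $\langle W,f\rangle$ for every $f\in L^2$ orthogonal to $\ker T_m$. It is independent of the remaining $\operatorname{def}(m)$ coordinates of $W$.*
3. *The equation $\mathrm{Op}(\lambda^{m(\cdot)})v=W$ has a GeRF solution if and only if $\operatorname{def}(-m)=0$. The same holds if the two sides need only agree in mean and covariance.*

*Proof.* The support of a centred Gaussian measure is the closure of its Cameron–Martin space [17, Theorem 3.6.1], which here is $T_m(L^2)$. This space lies in $\mathcal N_m^\perp$ and contains $C^\infty\cap\mathcal N_m^\perp$, which gives the first statement. The second holds because the $L^2$ closure of $T_m^*(C^\infty)$ is $(\ker T_m)^\perp$.

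In the third, the operator is $T_{-m}$. If $\operatorname{def}(-m)=0$, then $T_{-m}^*$ is an automorphism of the Fréchet space $C^\infty$, and $\langle v,\varphi\rangle=\langle W,(T_{-m}^*)^{-1}\varphi\rangle$ defines a solution. If $0\ne\psi\in\mathcal N_{-m}$, then $\langle T_{-m}v,\psi\rangle=0$ for every $v$, whereas $\langle W,\psi\rangle$ has positive variance. ∎

**Proposition 3.4 (Degeneracy along rays).** *For each $m\in C^\infty(\mathbb T^d)$, the set of $t\in\mathbb R$ with $\operatorname{def}(tm)>0$ has no finite accumulation point.*

*Proof.* The family $T_{tm}T_{-tm}-\mathrm{Id}$ is compact on $L^2$, entire in $t$, and zero at $t=0$. A constraint for $tm$ is orthogonal to the range of $T_{tm}T_{-tm}$. Apply the analytic Fredholm theorem. ∎

## 4 The Oscillation Threshold

### 4.1 The main theorem

**Theorem 4.1 (Zero–infinity law for the defect).** *Let $d\ge1$ and $\kappa>0$.*

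*(i) If $m\in C^\infty(\mathbb T^d)$ and $\operatorname{osc}m\le2$, then $\operatorname{def}(m)=0$.*

*(ii) For every $\varepsilon>0$ and $n\ge1$ there is $m\in C^\infty(\mathbb T^d)$, depending only on the first coordinate, with*
$$\operatorname{osc}m<2+\varepsilon,\qquad\operatorname{def}(m)\ge n.$$
*Its minimum can be prescribed. One can require either that $m$ be constant when the first coordinate lies outside a given nonempty open arc $U\subset\mathbb T$, or that $m$ be a trigonometric polynomial.*

*Proof of (i).* Let $f\ne0$ be smooth, and put $b=\max m$ and $g=\Lambda^{-b}f$. After a change of sign, $g(x_0)=\|g\|_\infty>0$ at some point $x_0$. By (1), $T_mf(x_0)=\Lambda^tg(x_0)$ with $t=b-m(x_0)\in[0,2]$. We claim that
$$\Lambda^tg(x_0)\ge\kappa^tg(x_0).$$
This is clear for $t=0$. For $t=2$ it follows from $\Delta g(x_0)\le0$. For $0<t<2$, use the identity
$$a^t=c_t\int_0^\infty(1-e^{-ra^2})\,r^{-1-t/2}\,dr\qquad(a>0),$$
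where $c_t>0$. The heat semigroup contracts the supremum norm, so $e^{-r\Lambda^2}g(x_0)\le e^{-r\kappa^2}g(x_0)$, and integration gives the claim. Thus $T_mf\ne0$, and Proposition 3.2 yields $\operatorname{def}(m)=0$. ∎

For (ii) it suffices to treat $d=1$. Indeed, on functions of the first coordinate $T_m$ acts as its one-dimensional counterpart, and the defect equals $\dim\ker T_m$. The minimum is adjusted by adding a constant. We fix $n$, $U$ and $\varepsilon\in(0,1)$.

The order function will vanish outside thin layers around points $x_i$, in which it rises to heights $s_i$ slightly above $2$. As the layers shrink, the equation $T_mf=0$ reduces to a linear system with matrix $[G_{s_i}(x_i-x_j)]$. We first make this matrix singular in a way that survives perturbation.

### 4.2 Stable families of matrices

Let $P$ be a closed ball of positive radius centred at $0$ in $\mathbb R^{n\times n}$. Its elements $Y$ are our parameters. All limits in the rest of this section are uniform in $Y\in P$.

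**Definition 4.2 (Stable family).** A continuous family of real square matrices indexed by $P$ is *stable* if every continuous family sufficiently close to it in the uniform norm has a member whose kernel has dimension at least $n$.

**Lemma 4.3 (Permanence of stability).**

1. *The family $Y\mapsto Y$ is stable.*
2. *A continuous family sufficiently close to a stable one is stable.*
3. *Multiplication on either side by a continuous family of invertible matrices preserves stability.*
4. *A continuous family $\begin{pmatrix}A&B\\C&D\end{pmatrix}$ is stable if $D$ is invertible throughout $P$ and the Schur complement $A-BD^{-1}C$ is stable.*

*Proof.* If $Z(Y)$ is continuous and close to $Y$, then $Y\mapsto Y-Z(Y)$ maps $P$ into itself. By Brouwer's theorem it has a fixed point, at which $Z(Y)=0$. The second and third statements follow from the definition and the compactness of $P$. For the fourth, the Schur complement depends continuously on the matrix, and their kernels have the same dimension. ∎

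### 4.3 A singular point model

We begin with matrices whose diagonal is at our disposal.

**Lemma 4.4 (Matrices with a free diagonal).** *There are a ball $P$, distinct points $y_1,\dots,y_K\in U$, exponents $e_1,\dots,e_K\in(0,\varepsilon)$ and continuous functions $z_a:P\to\mathbb R$ such that the family*
$$Z_{aa}=z_a(Y),\qquad Z_{ab}=G_{e_a}'(y_a-y_b)\quad(a\ne b)$$
*is stable.*

*Proof.* For $n=1$ take $K=1$ and $z_1(Y)=Y$. Let $n\ge2$. Choose distinct $c_1,\dots,c_n\in U$ such that, for each $a$, the $2(n-1)$ points $\pm(c_a-c_b)$, $b\ne a$, are distinct in $\mathbb T$. Put
$$v_a(s)=\big(G_s'(c_a-c_b)\big)_{b\ne a}\in\mathbb R^{n-1}.$$

The coordinates of $v_a$ are linearly independent entire functions of $s$. To see this, note that $G_s'(x)=-4\pi\sum_{k\ge1}k\lambda(k)^{-s}\sin2\pi kx$ for $s>2$. Given a linear relation with coefficients $\alpha_b$, letting $s\to\infty$ shows, by induction on $k$, that $\sum_b\alpha_b\sin2\pi k(c_a-c_b)=0$ for all $k\ge1$. The measure $\sum_b\alpha_b(\delta_{c_a-c_b}-\delta_{c_b-c_a})$ then vanishes, so every $\alpha_b$ is zero.

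Consequently the determinant of $n-1$ values of $v_a$ is a nonzero entire function of the $n-1$ arguments. We may therefore fix $0<\eta_0<\dots<\eta_{n-1}<\varepsilon$ so that, for every $a$, any $n-1$ of the vectors $v_a(\eta_0),\dots,v_a(\eta_{n-1})$ are independent. Define affine functions $\sigma_{aq}(Y)$ by
$$v_a(\eta_0)-\sum_{q=1}^{n-1}\sigma_{aq}(Y)\,v_a(\eta_q)=(Y_{ab})_{b\ne a}.\tag{2}$$
None of them vanishes at $Y=0$. Choose $P$ so small that none vanishes on $P$.

Take $K=n^2$ nodes, indexed by $(a,q)$ with $1\le a\le n$ and $0\le q<n$. Node $(a,q)$ has position $c_a+q\rho$ and exponent $\eta_q$, where $\rho\downarrow0$. Call it *auxiliary* if $q\ge1$, and in that case give it the diagonal entry
$$z_{aq}=G_{\eta_0}'(-q\rho)/\sigma_{aq}(Y).$$
By (G3), $|z_{aq}|\asymp\rho^{\eta_0-2}$, while the other entries of the auxiliary rows are $O(\rho^{\eta_1-2})=o(\rho^{\eta_0-2})$. The auxiliary block is thus invertible for small $\rho$. Let $S$ be its $n\times n$ Schur complement. The entry $z_{a0}$ enters $S$ only as a summand of $S_{aa}$, and we choose it so that $S_{aa}=Y_{aa}$.

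To find the other entries, fix $b$. Let $X$ be the vector with $X_{a0}=\delta_{ab}$ for which the auxiliary coordinates of $ZX$ vanish. Then $S_{ab}=(ZX)_{a0}$, and the estimates above show that the auxiliary coordinates of $X$ are $o(1)$. For $a\ne b$ and $q\ge1$, row $(a,q)$ reads
$$0=z_{aq}X_{aq}+G_{\eta_q}'(c_a-c_b)+o(1)+o(\rho^{\eta_0-2})\max_{q'\ge1}|X_{aq'}|.$$
Hence $z_{aq}X_{aq}\to-G_{\eta_q}'(c_a-c_b)$. Row $(a,0)$ and (2) now give
$$S_{ab}=G_{\eta_0}'(c_a-c_b)+\sum_{q\ge1}\sigma_{aq}z_{aq}X_{aq}+o(1)\longrightarrow Y_{ab}.$$
Thus $S\to Y$, and $Z$ is stable for small $\rho$ by Lemma 4.3. ∎

The next step uses orders above $2$. The operator $\Lambda^{-2}$ sends a sum of point masses to a function solving $g''=\kappa^2g$ between them, and two masses that merge can create a jump. For $e>0$ the further operator $\Lambda^{-e}$ averages across the jump. It therefore vanishes there on a profile that is odd about the jump, and a slight asymmetry produces either sign. This supplies the free diagonal.

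**Proposition 4.5 (The point model).** *There are constants $s_1,\dots,s_N\in(2,2+\varepsilon)$ and continuous maps $x_1,\dots,x_N:P\to U$, with distinct values at each $Y$, such that $[G_{s_i}(x_i-x_j)]_{i,j}$ is stable.*

*Proof.* We start from Lemma 4.4 and apply Lemma 4.3 after each of three limits.

*Step 1: nearly odd profiles.* For small $\ell>0$ put
$$\phi_\ell(x)=\frac{\sinh\kappa(\ell-x)}{\sinh\kappa\ell}\mathbf 1_{(0,\ell)}(x),\qquad \ell_a=\ell-\frac{1+e_a}{3\omega_{e_a}}z_a(Y)\,\ell^{3-e_a}.$$
Define $\phi_a^-(x)=\phi_\ell(y_a-x)$, $\phi_a^+(x)=\phi_{\ell_a}(x-y_a)$, and
$$R_{ab}=\big(G_{e_a}*(\phi_b^--\phi_b^+)\big)(y_a).$$
Let $\beta_a(\ell)=\int G_{e_a}\phi_\ell$. By (G3), as $\ell\downarrow0$,
$$\beta_a'(\ell)=\int_0^\ell G_{e_a}(x)\frac{\kappa\sinh\kappa x}{\sinh^2\kappa\ell}\,dx\sim\frac{\omega_{e_a}}{1+e_a}\ell^{e_a-1}.$$
Therefore $R_{aa}=\beta_a(\ell)-\beta_a(\ell_a)=\frac13\ell^2z_a+o(\ell^2)$.

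The function $\phi_b^--\phi_b^+$ has integral $O(\ell^{3-e_b})=o(\ell^2)$. Its first moment about $y_b$ is $-\frac13\ell^2+o(\ell^2)$, and its absolute second moment is $O(\ell^3)$. Taylor's formula gives $R_{ab}=\frac13\ell^2G_{e_a}'(y_a-y_b)+o(\ell^2)$ for $a\ne b$. So $3\ell^{-2}R\to Z$. Fix $\ell$ so small that $R$ is stable and the arcs $[y_a-\ell,y_a+\ell_a]$ are disjoint and contained in $U$.

*Step 2: two conditions at each jump.* For $e_*>0$, form the $2K\times2K$ matrix $R_*$ by evaluating the functionals
$$g\mapsto(G_{e_a}*g)(y_a),\qquad g\mapsto(G_{e_*}*g)(y_a)$$
on the functions $\phi_b^--\phi_b^+$ and $\phi_b^-+\phi_b^+$. By (G1), as $e_*\downarrow0$ the second functional tends to the mean of the two one-sided limits at $y_a$. Hence
$$R_*\longrightarrow\begin{pmatrix}R&*\\0&\mathrm{Id}\end{pmatrix}.$$
Fix $e_*\in(0,\varepsilon)$ for which $R_*$ is stable.

*Step 3: splitting the jumps.* For small $\tau>0$, let the $N=4K$ points $x_i$ and their orders $s_i$ be
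$$\begin{array}{c|cccc}x_i&y_a-\ell&y_a-\tau&y_a+\tau&y_a+\ell_a\\\hline s_i&2&2+e_a&2+e_*&2.\end{array}$$
Let $h_j$ be the continuous function on $\mathbb T$ with $h_j(x_i)=\delta_{ij}$ that solves $h''=\kappa^2h$ between consecutive points. Then $0\le h_j\le1$ and $G_2(\cdot-x_j)=\sum_lh_l\,G_2(x_l-x_j)$. Applying $\Lambda^{2-s_i}$ and evaluating at $x_i$ gives
$$[G_{s_i}(x_i-x_j)]_{i,j}=[\Lambda^{2-s_i}h_l(x_i)]_{i,l}\,[G_2(x_l-x_j)]_{l,j}.$$
The second factor is positive definite, because all Fourier coefficients of $G_2$ are positive.

In the first factor, the rows with $s_i=2$ are the corresponding rows of the identity. Their Schur complement is therefore the block indexed by the points $y_a\pm\tau$. As $\tau\downarrow0$, the function $h_j$ attached to $y_b\pm\tau$ stays bounded and tends to $\phi_b^\pm$, uniformly outside every neighbourhood of $y_b$. Since $G_{e_a}$ and $G_{e_*}$ are integrable, the block tends to $R_*$ up to fixed invertible row and column operations. It is thus stable for small $\tau$.

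Fix such a $\tau$. By (G1), stability persists when the orders equal to $2$ are slightly increased. ∎

### 4.4 From points to smooth order functions

Fix an even $\theta\in C_c^\infty((-1,1))$ with $0\le\theta\le1$ and $\{\theta=1\}=J:=[-\frac12,\frac12]$.

**Proposition 4.6 (Thin layers).** *There are $\varepsilon_0\in(0,\frac1{10}]$ and a function $\gamma:(2,2+\varepsilon_0)\to\mathbb R\setminus\{0\}$ with the following property. Let $s_1,\dots,s_N\in(2,2+\varepsilon_0)$, and let $x_1,\dots,x_N:P\to\mathbb T$ be continuous, with distinct values at each $Y$. For small $w>0$ put*
$$\mu_Y(x)=\sum_is_i\,\theta\Big(\frac{x-x_i}w\Big),\qquad M_Yf=\Big(\int_{x_i-w}^{x_i+w}f\Big)_{i\le N}.$$
*For all sufficiently small $w$ there are linear maps $\Phi_Y:\mathbb R^N\to C^\infty(\mathbb T)$, continuous in $Y$, such that $T_{\mu_Y}-\Phi_YM_Y$ is bijective on $C^\infty(\mathbb T)$. Moreover, as $w\downarrow0$,*
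$$\operatorname{diag}(w^{s_i-1})\Big(\mathrm{Id}+M_Y(T_{\mu_Y}-\Phi_YM_Y)^{-1}\Phi_Y\Big)\longrightarrow\big[\gamma(s_i)\,G_{s_i}(x_i-x_j)\big]_{i,j}\tag{3}$$
*uniformly in $Y$.*

The proof is given in Appendix A.

*Proof of Theorem 4.1(ii).* Assume $\varepsilon\le\varepsilon_0$, and apply Proposition 4.6 to the data of Proposition 4.5. For fixed small $w$, let $\Omega\subset C^\infty(\mathbb T)\times P$ be the set of pairs $(m,Y)$ for which $T_m-\Phi_YM_Y$ is injective on $C^\infty$. It is then bijective, being a finite-rank perturbation of an operator of index zero. On $\Omega$ define
$$Q(m,Y)=\mathrm{Id}+M_Y(T_m-\Phi_YM_Y)^{-1}\Phi_Y.$$
If $Q(m,Y)v=0$, then $f=(T_m-\Phi_YM_Y)^{-1}\Phi_Yv$ satisfies $M_Yf=-v$, and hence $T_mf=0$. The map $v\mapsto f$ is injective, so
$$\operatorname{def}(m)\ge\dim\ker Q(m,Y).\tag{4}$$

We check that $\Omega$ is open and that $Q$ is continuous on it. Let $(m_\nu,Y_\nu)\to(m,Y)\in\Omega$ and $v_\nu\to v$, and suppose that
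$$(T_{m_\nu}-\Phi_{Y_\nu}M_{Y_\nu})f_\nu=\Phi_{Y_\nu}v_\nu$$
with $f_\nu$ smooth. Assume first that $(f_\nu)$ is bounded in $L^2$. Then $T_{m_\nu}f_\nu$ is bounded in $C^\infty$. Applying $T_{-m_\nu}$ and iterating Lemma 2.1 shows that $(f_\nu)$ is bounded in every $H^r$. It is therefore relatively compact in $C^\infty$, and it converges to the unique solution of the limiting equation.

Now suppose that, along a subsequence, either $v_\nu=0\ne f_\nu$ or $\|f_\nu\|_2\to\infty$. The same argument would make the unit vectors $f_\nu/\|f_\nu\|_2$ converge to zero, which is absurd. Excluding the first case proves openness, and excluding the second proves continuity.

By (3), Proposition 4.5 and Lemma 4.3, we can fix $w$ so that $Y\mapsto Q(\mu_Y,Y)$ is stable and all layers lie in $U$. By (4), some $\mu_Y$ has defect at least $n$. It vanishes outside $U$, and its oscillation is $\max_is_i<2+\varepsilon$.

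Finally, let $m_{\nu,Y}$ be the $\nu$-th Fourier partial sum of $\mu_Y$. It is continuous in $Y$ and converges to $\mu_Y$ in $C^\infty$, uniformly in $Y$. For large $\nu$ its oscillation is below $2+\varepsilon$, and the family $Q(m_{\nu,Y},Y)$ is defined and uniformly close to $Q(\mu_Y,Y)$. Stability and (4) give a $Y$ with $\operatorname{def}(m_{\nu,Y})\ge n$. ∎

## 5 Consequences for Priors and for the SPDE

**Corollary 5.1 (Safe ranges of smoothness).** *Let $0<H_-<H_+$, and let $\mathcal M$ be the set of $m\in C^\infty(\mathbb T^d)$ with $H_-\le m-d/2\le H_+$. Each of the following statements is equivalent to $H_+-H_-\le2$.*

1. *For every $m\in\mathcal M$, the law of $u$ has full support in $L^2(\mathbb T^d)$.*
2. *For every $m\in\mathcal M$, the field $u$ determines $W$.*
3. *For every $m\in\mathcal M$, the equation $\mathrm{Op}(\lambda^{m(\cdot)})v=W$ has a GeRF solution.*

*Proof.* Combine Corollary 3.3 and Theorem 4.1. For the third statement, note that $m\mapsto H_-+H_++d-m$ is a bijection of $\mathcal M$, and that the defect is unchanged by adding a constant. ∎

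The locality theorem [1, Theorem 4.6] compares solutions of elliptic equations of variable order. Corollary 5.1 shows that the existence of those solutions is a real hypothesis, even for the symbol $\lambda^{m(x)}$.

Constraints cannot be detected on small sets or in finite-dimensional distributions.

**Proposition 5.2 (Constraints are global).** *Let $m\in C^\infty(\mathbb T^d)$.*

1. *On the support of any nonzero constraint, $m$ oscillates by at least $2$.*
2. *If $\min m>d/2$, the matrix $[C_u(x_i,x_j)]$ is positive definite for every finite set of distinct points.*

*Proof.* Suppose $m$ oscillates by less than $2$ on the support of a constraint $\psi$. Composing $m$ with a smooth truncation gives $\tilde m$ with $\operatorname{osc}\tilde m\le2$ and $\tilde m=m$ on $\operatorname{supp}\psi$. By (1), $T_{\tilde m}^*\psi=T_m^*\psi=0$. So $\psi=0$ by Theorem 4.1(i).

Next suppose $\sum_i\alpha_iu(x_i)=0$ almost surely, with all $\alpha_i\ne0$. Then $\sum_i\alpha_i\lambda(k)^{-m(x_i)}e^{2\pi ik\cdot x_i}=0$ for every $k$. Multiplying by $\lambda(k)^{\min_im(x_i)}$ yields a nonzero, finitely supported measure whose Fourier coefficients tend to zero. This contradicts Wiener's lemma. ∎

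**Remark 5.3 (Kriging).** Take $m$ from Theorem 4.1(ii) with $\min m>d/2$, and a constraint $\psi$ with $\|\psi\|_2=1$. The kernel $C_u$ is strictly positive definite but not integrally strictly positive definite, in the terminology of [18]. Every kriging system at distinct sites is solvable. However, each $C_u(\cdot,y)$ is orthogonal to $\psi$. Every zero-mean kriging predictor therefore stays at $L^2$ distance at least $|\langle f_0,\psi\rangle|$ from a target $f_0$, whatever the design and the sample size. This applies even to the smooth target $f_0=\psi$.

## 6 Conclusion

For the variable-order Matérn field on a torus, regularity is local but nondegeneracy is not. A smooth order function with values in an interval of length $2$ always gives a field of full support. Every longer interval admits order functions with arbitrarily many constraints, and these persist in the sense that perturbing the whole family constructed above does not remove them.

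In practice, the restriction $\max m-\min m\le2$ guarantees a nondegenerate model, with no condition on the gradient of $m$, the range or the dimension. Without it, neither a Fourier parametrisation of $m$ nor the nonsingularity of covariance matrices gives such a guarantee.

Two questions remain. Our examples come from successive limits, and we give no bound on how steep a degenerate order function must be. They also depend on a single coordinate. We do not know whether, for $d\ge2$, a change of order of size $2+\varepsilon$ inside a small ball can create a constraint. That would be the natural route to general closed manifolds.

## Appendix A: Analysis of Thin Layers

### A.1 The model operator

Let $I=(-1,1)$, and extend elements of $L^2(I)$ by zero. Fix an even real $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ near $0$ and $\int\chi=0$. For $s\in\mathbb C$ write $t=t(y)=s\theta(y)$, and define on $\mathbb R$
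$$V_s=\mathrm{Op}\big(\langle2\pi\xi\rangle^{t(y)}\big).$$
For $g\in L^2(I)$, the difference $V_sg-g$ is supported in $\operatorname{supp}\theta$. If $\operatorname{Re}s<3$, then $V_s$ maps $L^2$ to $H^{-3}$, and so
$$|\langle V_sg,\varphi\rangle|\le C\|g\|_2\|\varphi\|_{C^3([-2,2])}.\tag{5}$$
For such $s$, put
$$b_s(y,z)=\int\chi(\xi)|2\pi\xi|^{-t}\big(\cos2\pi\xi(y-z)-1\big)\,d\xi,$$
$$B_sf(y)=\mathrm{Op}\big((1-\chi)|2\pi\xi|^{-t}\big)f(y)+\langle f,b_s(y,\cdot)\rangle,\qquad A_sg=(B_sV_sg)|_I.$$
These operators commute with $y\mapsto-y$, and they are real when $s$ is real.

**Lemma A.1 (Absence of resonance).** *There is $\varepsilon_0\in(0,\frac1{10}]$ such that, for $2<s<2+\varepsilon_0$, the operator $A_s$ is invertible on $L^2(I)$, the space $V_s(L^2(I))$ contains $L^2(I)$, and*
$$\gamma(s):=\langle V_sA_s^{-1}\mathbf 1_J,1\rangle\ne0.$$

*Proof.* By Lemma 2.1, the first term of $B_s$ composed with $V_s$ is the identity plus an operator of order $-3/4$. By (5), the second term composed with $V_s$ is bounded from $L^2(I)$ to $L^\infty(I)$, and hence is Hilbert–Schmidt. So $A_s-\mathrm{Id}$ is a holomorphic family of compact operators on $L^2(I)$ for $\operatorname{Re}s<3$. The same holds for $V_sV_{-s}-\mathrm{Id}$.

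Both families vanish at $s=0$, the first because $\int\chi=0$. By the analytic Fredholm theorem, $A_s$ and $V_sV_{-s}$ are invertible in a punctured neighbourhood of $s=2$. Also $\gamma$ is meromorphic with $\gamma(0)=1$, so its zeros do not accumulate at $2$. Finally, for $s>0$ the operator $V_{-s}$ has order $0$ and preserves $L^2(I)$. Invertibility of $V_sV_{-s}$ then gives the assertion about the range of $V_s$. ∎

### A.2 Expansion in the layers

Take the data of Proposition 4.6 and suppress $Y$. All estimates are uniform in $Y$, since the points $x_i$ are uniformly separated. Put $t_i=s_i\theta(y)$, $\mathcal H=L^2(I)^N$ and $A=\bigoplus_iA_{s_i}$. For $g\in\mathcal H$ define
$$f_j=V_{s_j}g_j,\qquad f=\sum_j\frac1wf_j\Big(\frac{\cdot-x_j}w\Big),\qquad \widetilde Mg=\big(\langle f_j,1\rangle\big)_j.\tag{6}$$
Let $D:\mathcal H\to\mathcal H$ be the dipole term
$$(Dg)_i(y)=-\sum_{j\ne i}w^{2-t_i}G_{t_i}'(x_i-x_j)\,\langle f_j,z\rangle,$$
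where $z$ denotes the coordinate function. Let $F,F':\mathbb R^N\to\mathcal H$ have the entries
$$F_{ij}=w^{1-t_i}G_{t_i}(x_i-x_j),\qquad F_{ij}'=w^{2-t_i}\,y\,G_{t_i}'(x_i-x_j)\qquad(i\ne j),$$
$$F_{ii}=w\sum_{k\in\mathbb Z}\chi(wk)\big((w\lambda(k))^{-t_i}-1\big),\qquad F_{ii}'=0.$$
By (G2), all these entries are smooth in $y$ and vanish where $\theta=0$.

**Lemma A.2 (Layer expansion).** *As distributions in $y\in I$,*
$$w^{1-t_i}(T_\mu f)(x_i+wy)=\big((A+D+E)g+(F+F')\widetilde Mg\big)_i(y),\tag{7}$$
*where $E$ is an operator on $\mathcal H$ with $\|E\|=O(w^{9/10})$. Moreover,*
$$w^{s_i-1}F_{ij}\longrightarrow G_{s_i}(x_i-x_j)\,\mathbf 1_J\quad\text{in }L^2(I),\ \text{for all }i,j.\tag{8}$$

*Proof.* By density it suffices to prove (7) for $g_j\in C_c^\infty(I)$. In that case $f_j\in C_c^\infty(I)$. Note that $0\le t_i\le21/10$.

*Other layers.* For $j\ne i$, the contribution of $f_j$ to the left side of (7) is
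$$w^{1-t_i}\int G_{t_i}\big(x_i-x_j+w(y-z)\big)f_j(z)\,dz.$$
Expansion to first order in $w(y-z)$ gives the terms $F_{ij}$, $F_{ij}'$ and $D$. The remainder is $O(w^2)$ in $C^3([-2,2])$ as a function of $z$. By (5) it contributes $O(w^{9/10})\|g\|$.

*The layer itself.* Write $t=t_i$ and $p_w(y,\xi)=(w^2\kappa^2+4\pi^2\xi^2)^{-t/2}$. The contribution of $f_i$ is
$$w\sum_kp_w(y,wk)\,\hat f_i(wk)\,e^{2\pi iwky}.$$
We split it using the factors $1-\chi(wk)$ and $\chi(wk)$.

*High frequencies.* By Poisson summation, the first part equals
$$\mathrm{Op}\big((1-\chi)p_w\big)f_i(y)+\sum_{l\ne0}\int K_w(y,y-z+l/w)f_i(z)\,dz,$$
where $K_w(y,\cdot)$ is the inverse Fourier transform of $(1-\chi)p_w(y,\cdot)$. Integration by parts gives $|\partial_h^rK_w(y,h)|\le C|h|^{-2}$ for $|h|\ge1$ and $r\le3$. By (5), the sum over $l\neq0$ is $O(w^2)\|g\|$. The symbols $w^{-2}(1-\chi)(p_w-p_0)$ are bounded in $S^{-t}$. By Lemma 2.1, replacing $p_w$ with $p_0$ therefore costs $O(w^2)\|g\|$ in $L^2$. What remains is the first term of $B_{s_i}f_i$.

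*Low frequencies.* By evenness in $k$, the second part has the integral kernel
$$F_{ii}(y)+w\sum_k\chi(wk)+w\sum_{k\ne0}\chi(wk)\,p_w(y,wk)\big(\cos2\pi wk(y-z)-1\big).$$
The middle term is $O(w)$, since it is a Riemann sum for $\int\chi=0$. We compare the last term with $b_{s_i}(y,z)$.

For $r\le3$ and $|z|\le2$, the function $\zeta(\xi)=\partial_z^r(\cos2\pi\xi(y-z)-1)$ satisfies $|\zeta|\le C\xi^2$ and $|\zeta'|\le C|\xi|$ on $\operatorname{supp}\chi$. Since $|p_w-p_0|\le Cw^2|\xi|^{-t-2}$, replacing $p_w$ with $p_0$ costs at most
$$Cw\sum_{k\ne0}w^2|wk|^{-21/10}=O(w^{9/10}).$$
The compactly supported function $\Psi=\chi p_0\zeta$ satisfies $|\Psi|\le C|\xi|^{-1/10}$ and $|\Psi'|\le C|\xi|^{-11/10}$. Hence
$$\Big|w\sum_{k\ne0}\Psi(wk)-\int\Psi\Big|\le\int_{|\xi|\le w}|\Psi|+w\int_{|\xi|\ge w}|\Psi'|=O(w^{9/10}).$$
So the kernel equals $F_{ii}+b_{s_i}+O(w^{9/10})$ in $C^3([-2,2])$ as a function of $z$, uniformly in $y$. With (5), this proves (7).

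*The limit (8).* For $i\ne j$ we have $w^{s_i-1}F_{ij}=w^{s_i-t_i}G_{t_i}(x_i-x_j)$. The exponent $s_i-t_i$ vanishes on $J$ and is positive off $J$, so dominated convergence applies. For $i=j$,
$$w^{s_i-1}F_{ii}=\sum_k\chi(wk)\,(w\lambda(k))^{s_i-t_i}\lambda(k)^{-s_i}+O(w^{s_i}).$$
The summands are bounded by $C\lambda(k)^{-s_i}$, which is summable. Dominated convergence in $k$ and then in $y$ gives the limit $G_{s_i}(0)\mathbf 1_J$. ∎

### A.3 Proof of Proposition 4.6

The definitions and (8) give
$$\|D\|+\|F'\|=O(w^{-1/10}),\qquad\|F\|=O(w^{-11/10}).$$
The dipole term $D$ may be large, but parity controls it. Call $g\in\mathcal H$ even if all its components are even. The operator $A^{-1}$ preserves even elements, $D$ annihilates them, and the ranges of $D$ and $F$ consist of even elements. Thus $DA^{-1}D=0$ and $DA^{-1}F=0$. It follows that
$$(A+D)^{-1}=A^{-1}-A^{-1}DA^{-1}=O(w^{-1/10}),\qquad(A+D)^{-1}F=A^{-1}F.$$
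By a Neumann series, $L=A+D+E$ is invertible for small $w$, with $L^{-1}=(A+D)^{-1}+O(w^{7/10})$. Therefore
$$L^{-1}(F+F')=A^{-1}F+O(w^{-2/5}).\tag{9}$$

For $v\in\mathbb R^N$, let $\Phi v$ vanish outside the layers, and put
$$(\Phi v)(x_i+wy)=w^{t_i-1}\big((F+F')v\big)_i(y),\qquad y\in I.$$
This function is smooth, vanishes wherever $\mu=0$, and depends continuously on $Y$ in $C^\infty(\mathbb T)$.

Suppose that $f$ is smooth and $(T_\mu-\Phi M)f=\Phi v$. Where $\mu=0$, this equation reads $f=0$, by (1). So $f$ is supported in the layers. By Lemma A.1 it has the form (6) for some $g\in\mathcal H$, and $Mf=\widetilde Mg$. By (7), the equation becomes
$$Lg=(F+F')v.$$
Taking $v=0$ shows that $T_\mu-\Phi M$ is injective. It has index zero by Proposition 3.2, so it is bijective. For general $v$ we obtain
$$M(T_\mu-\Phi M)^{-1}\Phi=\widetilde ML^{-1}(F+F').$$
Since $w^{s_i-1}\le w$, estimate (9) shows that the $(i,j)$ entry of the left side of (3) is
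$$\big\langle V_{s_i}A_{s_i}^{-1}(w^{s_i-1}F_{ij}),1\big\rangle+O(w^{3/5}).$$
By (5) and (8), this converges to $\gamma(s_i)\,G_{s_i}(x_i-x_j)$, uniformly in $Y$. ∎
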